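# Asymptotically Exact Cut Relaxations for Designing Metric Networks with High Survivability Requirements

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the design of a cheapest edge-survivable network when any two nodes may be joined by at most one link and the costs obey the triangle inequality. For $k$-edge connected spanning networks, we give a polynomial time algorithm whose output costs at most $1+O(1/k)$ times the value of the cut relaxation. The integrality gap is at least $1+1/k$ for odd $k$, so the order of the error is best possible. We also treat nonuniform requirements. If every pair of nodes requires between $K$ and $K^2/13$ edge-disjoint paths, we obtain the factor $1+O(\log K/\sqrt K)$. Neither bound depends on the number of nodes.

## 1 Introduction

This paper concerns the quality of the linear programming bound on which cutting plane methods for survivable network design are built. Grötschel, Monma and Stoer [GMS92] tested such a method on complete graphs with Euclidean costs. They found very small gaps for even connectivity, and gaps for odd connectivity that shrank as the requirement grew. We prove that the gap vanishes with growing connectivity in every metric, even if only the cut inequalities are used.

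For arbitrary costs, the factor 2 is due to Khuller and Vishkin [KV94] for uniform requirements and to Jain [J01] in general. It cannot tend to 1 as $k$ grows unless P = NP; see Pritchard [P11]. Factors $1+O(1/k)$ are known for unit costs [CT00, GGTW09]. If links may be bought repeatedly, the uniform problem admits the factor $1+O(1/\sqrt k)$ [KKOZ22], and even $1+O(1/k)$, as shown by Hershkowitz, Klein and Zenklusen [HKZ24]. Their method, as sharpened by Kumar and Swamy [KS25], also finds a $(k-3)$-edge connected network without repeated links at the cost of the relaxation for $k$. For general metrics without repeated links, we know of no published factor below 2 for large $k$.

With repeated links, the missing three units of connectivity are recovered by scaling. Without them, these units can account for most of the cost. Take two groups of $k-2$ coincident nodes at distance one from each other. Connectivity $k-3$ costs $k-3$, whereas connectivity $k$ costs at least $3(k-2)$, since every node needs three neighbors in the other group.

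We show that the degree inequalities are the only obstacle of this kind. We satisfy them by moving ends of edges between nearby nodes, after a rounding that nearly preserves the total degree of each tight group. The other cuts can then be repaired cheaply. For nonuniform requirements we also need a new rounding procedure.

Section 2 states the model and the results. Section 3 contains the repair arguments, and Section 4 the rounding algorithms.

## 2 The Model and the Main Results

Let $(V,E)$ be the complete simple graph on $n$ nodes. The rational costs $c_e\ge0$ satisfy the triangle inequality. Each pair of distinct nodes has an integer **requirement** $r_{st}$ with
$$1\le K\le r_{st}\le k\le n-1 .$$
In particular, there are no Steiner nodes. We put $r_v:=\max_t r_{vt}$ and
$$\operatorname{con}(S):=\max\{r_{st}: s\in S,\ t\notin S\},\qquad \operatorname{con}(\emptyset):=\operatorname{con}(V):=0 .$$
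The node types of [GMS92] give the case $r_{st}=\min\{r_s,r_t\}$. We write $\delta(S)$ for the cut defined by $S$, put $c(x):=\sum_e c_ex_e$, and identify edge sets with their incidence vectors. The **cut relaxation** is

**(2.1)** $\min c(x)$ subject to

(i) $x(\delta(S))\ge \operatorname{con}(S)$ for all $S\subseteq V$;

(ii) $0\le x_e\le 1$ for all $e\in E$.

We denote its value by LP. Its integral solutions are the **survivable networks**.

**(2.2) Theorem.** For metric costs and $r_{st}=k$ for all pairs, a survivable network of cost at most $(1+O(1/k))\,\mathrm{LP}$ can be found in deterministic polynomial time.

**(2.3) Theorem.** For metric costs and $K\le r_{st}\le K^2/13$ for all pairs, a survivable network of cost at most $(1+O(\log K/\sqrt K))\,\mathrm{LP}$ can be found in deterministic polynomial time.

All implied constants are absolute. The first bound has the right order.

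**(2.4) Proposition.** For odd $k$, the supremum of the ratio between the optimum and LP in the setting of Theorem (2.2) is at least $1+1/k$.

*Proof.* Take the metric of a cycle with $p$ unit edges, and replace each node by $k+1$ coincident nodes. Put value 1 on all pairs inside a group, and total value $k/2$ between consecutive groups. This shows $\mathrm{LP}\le pk/2$. Given a survivable network, contract the groups and route its edges along the cycle. Any two cycle edges together carry load at least $k$, so all but one carry at least $(k+1)/2$. Now let $p$ grow. □

We use two known rounding results.

**(2.5) Theorem** (Jain [J01]). Given $X\subseteq E$ and a solution $y\ge X$ of (2.1), one can find in polynomial time a survivable network of cost at most $c(X)+2c(y-X)$.

**(2.6) Theorem** (Kumar and Swamy [KS25, Section 6]). Consider a multigraph with nonnegative costs and with integer lower and upper bounds on the degrees. Suppose that a vector $y$ with $0\le y\le1$ obeys these bounds and has value at least $k$ on every nontrivial cut. Then one can find in polynomial time a $(k-3)$-edge connected spanning subgraph of cost at most $c(y)$ that violates no degree bound by more than an absolute constant.

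By (2.5), we may assume throughout that $K$ exceeds a large absolute constant.

At times we work on a finite set $V^+\supseteq V$, with $\operatorname{con}(S):=\operatorname{con}(S\cap V)$. A **link** joins two points of $V^+$; loops and parallel links are allowed. A nonnegative vector on links **covers** if it satisfies the cut inequalities (i) on $V^+$. Transferring weight from a link to a walk between its ends decreases no cut.

**(2.7) Lemma.** Fix a rational vector $y\ge0$ and a list of links with ends in a set $N$. Consider the vectors $z$ on these links such that $0\le z\le1$, $y+z$ covers, and $q$ given linear equations hold. A vertex of this polytope has at most $2|N|+q$ fractional entries.

*Proof.* The function $\operatorname{con}(S)-y(\delta(S))$ is weakly supermodular. The uncrossing argument of [J01] does not use integrality. It shows that the tight cut inequalities, restricted to the fractional entries, are spanned by those of a laminar family. The restricted row of $S$ depends only on $S\cap N$, and a laminar family on $N$ has at most $2|N|$ nonempty members. □

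Optimal vertices of such polytopes can be computed by the ellipsoid method, with maximum flows for separation [GLS88].

From now on, $x$ is an optimal vertex of (2.1), and
$$\Lambda:=c(x)/K .$$
Every nontrivial cut has value at least $K$. By the tree packing theorem of Tutte and Nash-Williams, $2x/K$ therefore dominates a convex combination of spanning trees. Shortcutting a doubled minimum spanning tree gives a tour $\Theta$ through $V$ with $c(\Theta)\le4\Lambda$. We fix this tour.

## 3 Repair Results

In this section we turn a network that almost covers into a survivable one. Bounding costs by radii around the nodes is a familiar device for metric problems; see Cheriyan and Vetta [CV07].

### 3.1 Degree Inequalities

Let $R_v$ be the distance from $v$ to its $r_v$-th nearest other node. Define
$$\sigma_v:=\frac{20}{K}\sum_{e\in\delta(v)}c_ex_e,\qquad B_v:=\{u: c_{uv}\le\sigma_v\},\qquad O_v:=\{u: c_{uv}<R_v\},$$
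where $c_{vv}=0$. Then $\sum_v\sigma_v=40\Lambda$. The edges at $v$ that are longer than $\sigma_v$ have total $x$-value at most $K/20$. Hence $|B_v|>r_v-K/20\ge0.95K$, while $|O_v|\le r_v$.

A node of degree less than $r_v$ has a non-neighbor within distance $R_v$. We call $v$ **rigid** if $R_v>64\sigma_v$; these are the nodes at which a new edge may be too expensive. For rigid $v$ we have $B_v\subseteq O_v$ and $|O_v\setminus B_v|<K/20$. This gives:

**(3.1)** If $v$ is rigid and $B_u\subseteq O_v$, then $B_u\cap B_v\ne\emptyset$, and so $c_{uv}\le\sigma_u+\sigma_v$.

Put $R(Q):=\max_{v\in Q}R_v$. A partition of the rigid nodes into classes is **admissible** if

- $c_{uv}\le\sigma_u+\sigma_v$ for all $u,v$ in the same class, and
- $\sum_Q R(Q)\le 192\Lambda$.

**(3.2) Lemma.** There is an admissible partition in which the balls $B_u,B_v$ of any two nodes of the same class intersect.

*Proof.* Give a rigid node $v$ the level $j$ with $2^j\le R_v<2^{j+1}$. Then $\sigma_v<2^j/32$. Let $u$ and $v$ have level $j$. If $B_u\subseteq O_v$, their balls intersect and $c_{uv}<2^j/16$. Otherwise $c_{uv}>\frac{31}{32}2^j$. So having distance less than $2^j/2$ is an equivalence relation on level $j$. We take its classes.

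Regard the edges of the complete graph as intervals of the given lengths. For a class $Q$ of level $j$, choose $q\in Q$. Let $A_Q$ consist of the points of $\Theta$ whose distance from $q$ lies between $2^j/8$ and $2^j/4$. The tour visits $q$ and a node at distance at least $2^j$ from $q$, so $A_Q$ has length at least $2^j/8$.

The sets $A_Q$ of one level are disjoint. Suppose that $A_Q$ meets $A_{Q'}$, where $Q'$ has level at most $j-3$ and representative $q'$. Then $\frac3{32}2^j\le c_{qq'}\le\frac9{32}2^j$. The upper bound gives $B_{q'}\subseteq O_q$, and (3.1) contradicts the lower bound. Thus no point lies in more than three of the sets, and $\sum_QR(Q)\le48\,c(\Theta)$. □

For a vector $g\ge0$ on $E$, let $\Delta(g):=\max_v g(\delta(v))$.

**(3.3) Lemma.** Fix an admissible partition, and order each class by nonincreasing $r_v$. Let $X\subseteq E$ and let $m$ be a positive integer. Suppose that there are numbers $a_v$ and $m_Q\ge0$ such that

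(a) $\deg_X(v)\ge r_v+a_v$ and $|a_v|\le m$ for all $v\in V$;

(b) the $a_v$ sum to at least $-m_Q$ over every initial segment of each class $Q$.

Then one can find $X'\subseteq E$ and $g\ge0$ such that $\deg_{X'}(v)\ge r_v$ for all $v$, no cut is smaller in $X'+g$ than in $X$, and
$$\Delta(g)\le m,\qquad c(g)=O(m\Lambda),\qquad c(X')\le c(X)+O(m\Lambda)+\sum_Q m_QR(Q).$$

*Proof.* Rounding the $a_v$ up, we may assume that they are integers. Join each deficient node that is not rigid to its nearest non-neighbors. This costs at most $64m\sum_v\sigma_v$.

Now scan each class $Q$ in order. A node $u$ with $a_u>0$ offers $a_u$ tokens. A node $v$ of degree less than $r_v$ repeatedly takes an unused token of an earlier node $u$, until its degree is $r_v$.

When a token is taken, $\deg(u)>r_u\ge r_v>\deg(v)$. So $u$ has a neighbor $w\neq v$ that is not adjacent to $v$. Replace $uw$ by $vw$, and add one unit on $uv$ to $g$. No cut of the sum decreases, and the degree of $w$ is unchanged. The cost of the network rises by at most $c_{uv}\le\sigma_u+\sigma_v$. Each node gives or takes at most $m$ tokens.

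If no token is available, join $v$ to its nearest non-neighbor instead. At the last such addition in $Q$, all earlier tokens have been used. By (b), there are therefore at most $m_Q$ additions, each of cost at most $R(Q)$. □

### 3.2 Cut Inequalities

The vector $g$ cannot simply be bought, because its edges may already be in use. Once the degrees are right, however, it can be replaced by unused edges nearby.

**(3.4) Lemma.** Let $k\le K^2/13$ and $1\le m\le K/4000$. Let $X\subseteq E$ satisfy $\deg_X(v)\ge r_v$ for all $v$, and let $X\le\bar x\le1$. Suppose that $\bar x+g$ covers, where $g\ge0$ and $\Delta(g)\le m$. Then one can find a survivable network of cost at most
$$c(X)+2c(\bar x-X)+O\big(c(g)+m\Lambda+m\,c(\bar x)/K\big).$$

*Proof.* Put $d_u:=\bar x(\delta(u))\ge K$ and $\rho_u:=(20/d_u)\sum_{e\in\delta(u)}c_e\bar x_e$. The edges at $u$ of length at most $\rho_u$ have total value at least $0.95d_u$. Let $p_u$ be the probability distribution on their other ends that is proportional to $\bar x$. Thus $p_u(w)\le\bar x_{uw}/(0.95K)$.

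Obtain $g'$ from $g$ by adding $m$ on every pair of nodes that are at most three steps apart on $\Theta$. Then $\Delta(g')\le7m$ and $c(g')\le c(g)+24m\Lambda$. For every pair $uv$ and all $u'\ne v'$, assign the weight
$$10\,g'_{uv}\,p_u(u')\,p_v(v')$$
to the edge $u'v'$. Let $y_e$ be the smaller of $1-\bar x_e$ and the total weight assigned to $e$. Then
$$c(y)\le10\,c(g')+70m\sum_u\rho_u,\qquad y(\delta(w))\le\frac{70m\,d_w}{0.95K}\le\frac{d_w}{50}.$$
Since $\sum_u\rho_u\le40c(\bar x)/K$, the lemma follows from (2.5) once we show that $\bar x+y$ covers.

Suppose that a minimum $s$–$t$ cut $\delta(S)$ of $\bar x+y$, with $s\in S$, has value less than $r_{st}$. By minimality, each node $u\ne s,t$ has at least half of its $(\bar x+y)$-degree on its own side. It therefore has $\bar x$-value at least $0.49d_u$ there, and $p_u$ gives its own side probability at least $0.44$.

Call $e$ saturated if $\bar x_e+y_e=1$. Fewer than $k$ edges of $\delta(S)$ are saturated. Let $uv\in\delta(S)$ avoid $s$ and $t$. The weight that $uv$ assigns to unsaturated edges of $\delta(S)$ is at least
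$$10\,g'_{uv}\Big(0.44^2-\frac{k}{(0.95K)^2}\Big)\ge g'_{uv}.$$
So $y(\delta(S))$ is at least the $g'$-value of those edges of $\delta(S)$ that avoid $s$ and $t$.

The degree hypothesis excludes $S=\{s\}$ and $S=V\setminus\{t\}$. Hence the tour obtained from $\Theta$ by skipping $s$ and $t$ crosses the cut at least twice. These crossings contribute $2m$ to $g'-g$, which makes up for all the $g$-value at $s$ and $t$. Thus $y(\delta(S))\ge g(\delta(S))$, contradicting the assumption that $\bar x+g$ covers. □

## 4 Rounding Algorithms

It remains to construct networks to which Section 3 applies.

### 4.1 Uniform Requirements

Let $K=k$. We first describe the rigid nodes more closely. Suppose that $u$ and $v$ are rigid, that $\sigma_u\le\sigma_v$, and that $B_u$ meets $B_v$. Both balls then lie in $O_v$, which has at most $k$ nodes, so they share more than $0.9k$ nodes. It follows that having intersecting balls is an equivalence relation on the rigid nodes. We call its classes **clusters**. They are unions of the classes of Lemma (3.2), so they form an admissible partition.

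For a cluster $Q$, choose $q\in Q$ with $R_q=R(Q)$, and put
$$U_Q:=\{w: c_{qw}\le R(Q)/4\}.$$

**(4.1) Lemma.** The sets $U_Q$ are disjoint. Each has at most $k$ nodes and contains $B_v$ for all $v\in Q$. Moreover,
$$\sum_Q R(Q)\,x(\delta(Q))=O(k\Lambda).$$

*Proof.* We have $U_Q\subseteq O_q$. All of $Q$ lies within distance $R(Q)/32$ of $q$, so $B_v\subseteq U_Q$ for $v\in Q$. If $U_Q$ meets $U_{Q'}$ and $R(Q')\le R(Q)$, then $B_{q'}\subseteq O_q$. By (3.1), $Q=Q'$.

In particular, a node $w\in U_Q\setminus Q$ is not rigid. Since $R_w\ge R_q-c_{qw}$, we get $R(Q)=O(\sigma_w)$. The edges from $w$ to $Q$ have total value at most $k$, so all such edges contribute $O(k\sum_w\sigma_w)$ to the sum. An edge from $Q$ to $V\setminus U_Q$ has length at least $R(Q)/5$, so these edges contribute $O(c(x))$. □

Call a cluster **large** if it has at least 12 nodes. The **mass** of a set of edge ends is the sum of the values of their edges. The next algorithm uses only edges in the support of $x$.

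**(4.2) Algorithm**

*Step 1.* Orient the edges inside each large cluster arbitrarily. Round them without increasing the cost, so that each in-degree, each out-degree and their total value goes to an adjacent integer. This is a minimum cost flow problem.

*Step 2.* For each node $v$ of a large cluster $Q$, split the ends at $v$ of the edges of $\delta(Q)$ into at most six **groups** of mass at most $k/4$. Keep edges to $U_Q$ and edges to $V\setminus U_Q$ in separate groups. This is possible because their masses are at most $k$ and $k/20$. Pack the groups of $Q$ greedily into at most $1+4x(\delta(Q))/k$ **packets** of mass at most $k/2$.

*Step 3.* Contract each large cluster to a node. Create a new node for every group and every packet. Attach the ends in each group to its group node. Join each group node to its packet node by $k$ parallel edges. Join a packet node of mass $\mu$ to its cluster node by $\lceil k-\mu\rceil$ parallel edges. The new edges get value 1 and cost 0.

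*Step 4.* Apply (2.6) to this multigraph, with the floor and the ceiling of each fractional degree as bounds. Let $X$ consist of the original edges chosen here and in Step 1.

*Proof of Theorem (2.2).* We first check that all nontrivial cuts in Step 3 have value at least $k$. This is clear if a group is separated from its packet, or if two packets are separated from their cluster nodes. If nothing is separated in this way, we have a cut of $x$. Suppose that exactly one packet, together with its groups, is separated from its cluster node. Moving it across does not increase the cut, since $k-\mu\ge\mu$. If the resulting cut is nontrivial, it is a cut of $x$. If it is trivial, the original cut had value $\mu+\lceil k-\mu\rceil\ge k$. So Step 4 is legitimate, and $c(X)\le c(x)$.

All edges at a packet node have value 1, so its lower degree bound allows only $O(1)$ of them to be discarded. The bounds at a group node then force the number of chosen edges in the group to be within $O(1)$ of its mass. Hence there is an absolute integer constant $m\ge3$ such that
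$$a_v:=\deg_X(v)-x(\delta(v))$$
satisfies $|a_v|\le m$ for all $v$. Also, each node of a large cluster $Q$ has at least $0.9k$ neighbors in $U_Q$, and its degree is at most $1.1k$.

The cut around a packet and its groups shows that at least $\mu-4$ of its original edges are chosen. So $\sum_{v\in Q}a_v\ge-m_Q$, where
$$m_Q=O\big(1+x(\delta(Q))/k\big).$$
This holds trivially for the clusters that are not large. All $r_v$ are equal, so we may order each cluster with the nonnegative $a_v$ first. Then (3.3)(b) holds. By (4.1) and admissibility, $\sum_Qm_QR(Q)=O(\Lambda)$.

Next we show that $X$ is $(k-m)$-edge connected. Suppose that a minimum cut $\delta(S)$ has fewer edges. Neither side is a single node, and by Step 4 the cut splits some large cluster $Q$. Passing to the complement if necessary, let $a:=|U_Q\cap S|\le k/2$.

Each node of $Q\cap S$ has at least $0.9k-a\ge0.4k$ edges in the cut, so $|Q\cap S|\le2$. Each of the at least ten nodes of $Q\setminus S$ has at least $a-0.1k$ edges in the cut, so $a<0.2k$. A node of $Q\cap S$ thus has more than $0.7k$ of its at most $1.1k$ edges in the cut. Moving it across gives a smaller nontrivial cut, a contradiction.

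Consequently $X+m\Theta$ covers. Lemma (3.3) yields $X'$ and $g$ such that $X'+g+m\Theta$ covers, all degrees in $X'$ are at least $k$, and $c(X')\le c(x)+O(\Lambda)$. Now apply Lemma (3.4) with $\bar x=X'$ and the vector $g+m\Theta$, whose degrees are at most $3m$. The resulting network costs at most $c(x)+O(\Lambda)$. □

### 4.2 Rounding Along Walks

Theorem (2.6) does not apply to nonuniform requirements. In its place we alternate between grouping and solving a linear program, as Karmarkar and Karp [KK82] do for bin packing.

**(4.3) Lemma.** Let $y+z$ cover, where $y\ge0$ and $z$ takes values in $[0,1]$ with sum $\mu$. Suppose that each end of a link of $z$ is assigned a position on one of $p$ walks. Let some of these ends also be arranged in a list, and let the links have arbitrary costs. For $t\ge1$, one can find a vector $z'$ with values in $[0,1]$ on the same links, of no greater cost, such that

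(a) $y+z'$ covers after adding $34t$ on each step of each walk;

(b) the mass of each interval of the list changes by at most $34t$;

(c) at most $2^{-t}\mu+8p$ entries of $z'$ are fractional.

*Proof.* We perform $t$ rounds. In each round the integral entries are fixed. Let $\nu$ be the sum of the fractional ones. Along each walk, divide the ends of the fractional links into consecutive cells of mass less than 17, all but the last of mass at least 16. Do the same with the list. This gives at most $\nu/8+p$ walk cells and at most $\nu/8+1$ list cells.

Move each end to the first position of its walk cell. The vector still covers if we add 17 along the walks. Now minimize the cost over the values of the fractional links, subject to covering and to keeping the mass of every cell. By (2.7), an optimal vertex has at most
$$3(\nu/8+p)+\nu/8+1\le\nu/2+4p$$
fractional entries. Move the ends back. The cell masses are unchanged, so another 17 along the walks suffices.

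An interval of the list splits at most two cells, which gives (b). The new value of $\nu$ is at most the number of fractional entries, which gives (c). □

With the tour as the only walk, about $\log n$ rounds would be needed. To remove the dependence on $n$, we round each length scale separately, on walks whose total length over all scales is small.

### 4.3 A Decomposition by Length Scales

In this subsection, the edges of a graph are intervals and $d$ denotes the distance between points. The idea of charging all scales to the decreasing length of one tree comes from the analysis of light spanners [CW16, BLW17].

**(4.4) Lemma.** Let $P$ be a finite set of points in a connected graph, contained in a tree of length $L$. Let $0<\eta\le1/4$. Finitely many scales $\ell$ are given, all powers of two, each with a set $Y_\ell\subseteq P$ of **anchors**. One can find a subgraph $H$ of length $O(\eta^{-1}\log(1/\eta)L)$, and families $\mathcal P_\ell$ of paths of length at most $32\ell$, such that
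$$\sum_\ell\ell\,|\mathcal P_\ell|=O\Big(\eta^{-1}\log(1/\eta)L+\sum_\ell\ell\,|Y_\ell|\Big).$$
Moreover, for all $u,v\in P$ with $d(u,v)\le\ell$, one of the following holds:

(a) each of $u,v$ is within distance $2\eta\ell$ of a path of $\mathcal P_\ell$;

(b) neither lies in $Y_\ell$, and $H$ contains a $u$–$v$ path of length at most $d(u,v)+9\eta\ell$.

*Proof.* Split the scales into $O(\log(1/\eta))$ increasing sequences in which consecutive scales have ratio at least $9/\eta$. We process each sequence separately, starting with the given tree as $T$. This tree is put into $H$. When scale $\ell$ is reached, $T\subseteq H$ will be a tree such that all of $P$ is within $H$-distance $s:=\eta\ell$ of it.

*Pruning.* Root $T$. Let $T'$ consist of the root and the points that have a descendant at distance at least $s$. If $T'$ has $\lambda$ leaves other than the root, the length has dropped by at least $\lambda s$. For $u\in P$, choose $\pi(u)\in T'$ within $H$-distance $2s$.

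Call a pair $u,v$ with $d(u,v)\le\ell$ bad if it contains an anchor or if
$$d_{T'}(\pi(u),\pi(v))>d(u,v)+5s .$$
All other such pairs satisfy (b). To obtain (a), we cover the projections of the bad pairs by paths.

*Covering.* Call the root, the leaves, the branch points and the projections of the anchors special. They cut $T'$ into at most $2\lambda+|Y_\ell|$ paths. Put the two end segments of length at most $8\ell$ of each of these into $\mathcal P_\ell$. If $T'$ is a single point and there is an anchor, use the trivial path.

The projections not yet covered are at tree distance more than $8\ell$ from all special points. Choose among them a maximal set $A$ with mutual tree distances greater than $16\ell$. Each of these projections is within $16\ell$ of a point of $A$, with no special point in between. So $|A|$ further paths of length at most $32\ell$ cover them.

*Shortening.* Each $a\in A$ has two arms of length $8\ell$ in $T'$, free of special points. Arms of different points of $A$ are disjoint. The bad pair that gave rise to $a$ has a second projection $a'$, with $d(a,a')\le\ell+4s\le2\ell$. Call $a$ near if $a'$ lies on an arm of $a$, and far otherwise.

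Suppose that at least half of $A$ is near. For near $a$, the pair contains no anchor, so $d(a,a')<d_{T'}(a,a')-s$. Replace each of these tree paths by a shortest path. This keeps the set connected and saves at least $|A|s/2$.

Otherwise, delete the interiors of the arms of all far points. The remaining pieces are the nodes of a tree whose edges are the deleted arms. Each far point $a$ is a piece by itself. Follow a shortest path from $a$ to $a'$. If $a'$ was deleted, continue to the nearer end of its arm. This walk has length at most $6\ell$ and ends in another piece.

The walks touch every far point, so they contain a forest on the pieces with at least $|A|/4$ edges. Complete it to a spanning tree by restoring arms. Each walk used replaces one arm and saves at least $2\ell$. Again the saving is at least $|A|s/2$.

In either case, add the new paths to $H$. Their total length is at most $2\ell|A|$. Every point of $P$ is within $H$-distance $2s+8\ell\le9\ell$ of the connected set obtained. Choose a nearest point of this set for each point of $P$, and let the new $T$ be a tree joining the chosen points inside the set. This restores the invariant for the next scale.

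The savings along one sequence total at most $L$. Hence $\sum\ell(\lambda+|A|)\le2L/\eta$ along it, and both bounds follow. □

### 4.4 Nonuniform Requirements

We now prove Theorem (2.3), so $k\le K^2/13$. Fix the partition of Lemma (3.2). Order $V$ so that each class is an interval, sorted by nonincreasing $r_v$. The lists in Lemma (4.3) will always follow this order of the nodes.

Suppose first that $n\le4k$. Apply (4.3) to all fractional edges, with the tour as the only walk and $t=\lceil2\log_2n\rceil$. Round up the at most nine remaining edges, each of cost at most $c(\Theta)$. Lemmas (3.3) and (3.4) then apply with $m=m_Q=O(\log K)$, and the extra cost is $O(\Lambda\log K)$. So let $n>4k$.

Let $b_v\ge R_v$ be the distance from $v$ to its $4k$-th nearest other node. Then $|b_u-b_v|\le c_{uv}$. Also $\sum_vb_v\le4k\,c(\Theta)$, because $b_v$ is at most the length of the next $4k$ steps of the tour.

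Scan the nodes by nondecreasing $b_v$. Make $v$ a **center** if its distance from every earlier center exceeds $2b_v$. The **block** of a center consists of it and its $4k$ nearest other nodes. Distinct centers $z,z'$ are more than $b_z+b_{z'}$ apart. So the blocks are disjoint, and the $b_z$ sum to at most $c(\Theta)$. Assign to each node $v$ a center $z$ with $c_{vz}\le2b_v$ and $b_z\le b_v$.

For each center $z$ we introduce a new point $z^\circ$, its **hub**. We use the lengths
$$d(v,z^\circ):=c_{vz}+100b_z,\qquad d(z^\circ,z'^\circ):=c_{zz'}+100b_z+100b_{z'}\quad(z\ne z').$$
A link from a node to a hub is a **spoke**. Let $G^\circ$ be the complete graph on the hubs. It has a spanning tree of length $O(\Lambda)$. We write $v^\circ$ for the hub of the center assigned to $v$, so that $d(v,v^\circ)\le102b_v$. Parallel links between hubs will be harmless, since blocks have room for them.

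Put $\eta:=\log K/\sqrt K$. We transform $x$ in six steps.

*Step 1: very short edges.* Put the edges of value 1 into $X$. Add each fractional edge $uv$ with $c_{uv}\le\max\{b_u,b_v\}/k$. Such an edge costs at most $2\min\{b_u,b_v\}/k$. By (2.7), every node set $N$ spans at most $2|N|$ fractional edges of $x$. Applying this to the sets $\{v:b_v>\theta\}$ and integrating over $\theta$ bounds the added cost by $4\sum_vb_v/k=O(\Lambda)$.

*Step 2: scales and walks.* A remaining fractional edge has **scale** $\ell$, a power of two, if $\ell\le c_e<2\ell$. Its end at $v$ is **small** if $b_v\le\eta\ell$, and **big** otherwise. At a big end, $\eta\ell<b_v<2k\ell$. Within a class the $b_v$ differ by a factor less than 2, because $c_{uv}\le\sigma_u+\sigma_v\le(b_u+b_v)/64$. So each node, and each class, has big ends at only $O(\log K)$ scales.

Regard $\Theta$ as a circle. Let $\Theta_\ell$ be the union of the arcs of radius $b_v/2$ around the big ends $v$ of scale $\ell$, and let $|\Theta_\ell|$ be its length. The radii of two intersecting arcs differ by a factor at most 3. Hence each point belongs to $O(\log K)$ of these sets, and $\sum_\ell|\Theta_\ell|=O(\Lambda\log K)$. The set $\Theta_\ell$ has at most $|\Theta_\ell|/(\eta\ell)$ components. We use the node sequence of each component as a walk.

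Call an edge **mixed** if it has one small and one big end. At its big end, $b_v\le3\ell$. Among the big ends of the mixed edges of scale $\ell$, choose a maximal set with mutual distances greater than $\ell$. This set also has at most $|\Theta_\ell|/(\eta\ell)$ members. Take their hubs as the anchors of scale $512\ell$. The hub of the small end of a mixed edge is within $102\eta\ell+3\ell+306\ell\le512\ell$ of an anchor.

Apply Lemma (4.4) to the hubs in $G^\circ$,with these scales and anchors. The paths of $\mathcal P_{512\ell}$ serve as further walks for scale $\ell$. If $p_\ell$ is the total number of walks for this scale, then both $\sum_\ell\ell p_\ell$ and the length of $H$ are $O(\eta^{-1}\Lambda\log K)$.

*Step 3: routing.* Consider an edge $uv$ with two small ends. Its hubs are at distance at most $c_{uv}+204\eta\ell$. If they satisfy (4.4)(b), transfer the value of $uv$ to its two spokes and to the path in $H$ between the hubs. This path consists of whole edges of $G^\circ$. Round up the total loads that arise on these edges, obtaining an integer vector $Z$. The length $d(Z)$ is at most $1+O(\eta)$ times the cost of $x$ on the routed edges, plus the length of $H$.

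*Step 4: rounding.* Process the scales one at a time. For each remaining small end $v$ of scale $\ell$, the hub $v^\circ$ is within $O(\eta\ell)$ of a walk, by (4.4)(a). Move the end to that walk. To keep the vector covering, add the value of the edge along the connection, which is a spoke followed by a path in $G^\circ$.

Apply Lemma (4.3) with the original edge costs, with $t=\lceil\log_2K\rceil$, and with the big ends as the list. Round up the entries that remain fractional. Over all scales, this rounding up costs $O(\Lambda+\sum_\ell\ell p_\ell)$. Move the small ends of the chosen edges back, again adding their value along the connections, and put these edges into $X$.

We now have a covering vector $X+Z+g+h$. Here $g$ collects the additions on tour edges, and $h$ those on spokes and in $G^\circ$. The estimates above give

**(4.5)**
$$\begin{aligned}
c(X)+d(Z)&\le(1+O(\eta))\,c(x)+O(\eta^{-1}\Lambda\log K),\\
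d(h)&=O\big(\eta\,c(x)+\eta^{-1}\Lambda\log^2K\big),\\
\Delta(g)&=O(\log^2K),\qquad c(g)=O(\Lambda\log^2K).
\end{aligned}$$

We can dispense with the interior points of $G^\circ$. Route the part of $h$ that lies in $G^\circ$ along shortest paths, and give each edge of $G^\circ$ the least load found on any of its pieces. This does not increase $d(h)$. The result covers, since any cut of the nodes and hubs extends to one that meets each edge of $G^\circ$ either nowhere or in its least loaded piece.

*Step 5: degrees.* Let $a_v$ be the total change that Lemma (4.3) made to the mass of the big ends at $v$. Let $\mu_v$ be the original mass of all small ends at $v$. Then
$$\deg_X(v)\ge r_v+a_v-\mu_v,\qquad \sum_v\mu_vb_v\le2\eta\,c(x).$$
By Step 2 and (4.3)(b), each $a_v$ is $O(\log^2K)$ in absolute value. So is the sum of the $a_v$ over any initial segment of a class.

In each class, choose integers $\mu'_v\ge0$ whose initial sums are the floors of those of the $\mu_v$. Outside the classes, let $\mu'_v:=\lfloor\mu_v\rfloor$. Add $\mu'_v$ new edges from $v$ to the block of its assigned center. Stop early if no non-neighbor is left there; the degree of $v$ is then at least $4k$. Each new edge costs at most $3b_v$. Since the $b_v$ in a class are comparable, the total is $O(\eta\,c(x))$.

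Lemma (3.3) now applies to the numbers $a_v+\mu'_v-\mu_v$, with $m=m_Q=O(\log^2K)$. Replace $X$ by its output, and add its vector to $g$. Then all degree inequalities hold, the sum still covers, and (4.5) remains valid.

*Step 6: removing the hubs.* Replace each unit of $Z$ on $z^\circ z'^\circ$ by an unused edge $ww'$ between the two blocks, which joins $X$, and by unit spokes $wz^\circ$ and $w'z'^\circ$, which join $h$. If all edges between the blocks are already in $X$, discard the unit.

Next, spread $h$ over $E$:

- For a spoke $vz^\circ$ of weight $\gamma$, put $\gamma/k$ on every edge from $v$ to the block of $z$.
- For a link of weight $\gamma$ between two hubs, put $\gamma/k^2$ on every edge between their blocks.

Call the sum $h'$, and let $\bar x:=\min\{1,X+h'\}$ componentwise.

We claim that $\bar x+g$ covers. Only sets $S\subseteq V$ with $\bar x(\delta(S))<k$ need attention. Fewer than $k$ edges of such a cut have $\bar x_e=1$. Extend $S$ by placing each hub on the side that contains the majority of its block.

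If a spoke crosses the extended cut, at least $2k$ of the edges over which it was spread cross too. At least $k$ of these have $\bar x_e<1$, so their weight was not truncated. If two hubs are separated, at least $4k^2$ edges between their blocks cross, and at least $k^2$ of these have $\bar x_e<1$. In particular, no discarded unit of $Z$ crosses. Thus $(\bar x-X)(\delta(S))$ is at least the value of $h$ on the extended cut, which proves the claim.

*Proof of Theorem (2.3).* Carry out Steps 1–6, and apply Lemma (3.4) to $X$, $\bar x$ and $g$. That lemma charges $X$ once and $\bar x-X$ twice.

Consider a unit of $Z$ replaced in Step 6. Its new edge costs at most $c_{zz'}+b_z+b_{z'}$, and spreading its two spokes costs at most $10(b_z+b_{z'})$. Its total charge is therefore at most $d(z^\circ,z'^\circ)$. Spreading any other part of $h$ costs at most 25 times its length. By (4.5), the final network costs at most
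$$(1+O(\eta))\,c(x)+O(\eta^{-1}\Lambda\log^2K)=\big(1+O(\log K/\sqrt K)\big)\,\mathrm{LP}.$$

At most $n^2$ scales occur, and each creates polynomially many auxiliary points and linear programs. Each program multiplies the common denominator of the current vector by a determinant of polynomial encoding length. Hence the algorithm runs in polynomial time. □

### 4.5 Further Remarks

Under the hypotheses of our theorems, no class of valid inequalities can raise the value of (2.1) by more than the stated factors. This applies in particular to the partition and lifted $r$-cover inequalities of [GMS92].

The constants in our proofs are large. The theorems therefore account for the trend observed in [GMS92], but not for the size of the gaps at $k\le5$. They also do not treat Steiner nodes or node survivability. We do not know whether the error in Theorem (2.3) can be reduced to $O(1/K)$, or whether its upper bound on the requirements is needed.
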